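# A Short Proof of Linear Speedup for Heterogeneous Federated Stochastic Approximation under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Heath and Mitra showed that their algorithm FedHSA finds the root of an average of $M$ heterogeneous nonlinear operators from Markovian data, with an $M$-fold speedup and no projection step. We give a short, self-contained proof of their main theorem. We add to the squared error a sum over the next mixing-time's worth of samples, all evaluated at the current iterate. In the increment of this Lyapunov function, the current sample cancels exactly and is replaced by one that has already mixed. The proof needs no estimate of the distance between iterates a mixing time apart, no covariances across time, and no Poisson equation. The resulting bound is also sharper: its constants are explicit, it allows a larger step-size, and its leading noise term carries one mixing factor instead of two.

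## 1 Introduction

Stochastic approximation (SA) [2] locates a root of an operator that can be evaluated only through noisy samples. In reinforcement learning, the samples come from a Markov chain. Each new sample is then correlated with the iterate at which it is used, so the update direction is biased.

**The Federated SA Setup.** In the federated version, agent $i\in[M]$ samples its own operator $\bar G_i$ along its own Markov chain, and contacts a server once every $H$ steps. The common task is

$$\boxed{\text{find }\theta^\star\text{ with }\bar G(\theta^\star)=0,\qquad \bar G:=\frac1M\sum_{i=1}^M\bar G_i.}$$

Zhu, Heath and Mitra [1] introduced FedHSA for this problem. Their main result [1, Theorem 2] bounds its mean-square error by a geometrically decaying transient, a noise term proportional to $1/M$, and a term of second order in the step-size. That theorem is the subject of this paper.

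### 1.1 Motivation and Related Work

Three existing ways of handling Markovian bias are relevant.

1. **Looking back.** One replaces the current iterate by the iterate a mixing time earlier, and then conditions [3, 4, 5]; see [6] for a survey. This is the route of [1], the only proof of the theorem that we know. It takes six lemmas, including a bound on the displacement over a mixing window, a six-term decomposition of the bias, and another of the variance. Mitra [7] simplified the single-agent argument by induction.

   *Research gap:* The error floor in [7] scales with the larger of the initial error and the noise level. It does not yield a floor that scales with the noise divided by $M$.

2. **Correcting the Lyapunov function.** The perturbed Lyapunov function method [8] and the Poisson equation [9] cancel the bias with a correction built from conditional expectations of future noise. Finite-time single-agent bounds of this kind appear in [10, 11].

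   *Research gap:* For a speedup, one must construct the correction, bound its Lipschitz constant, and show that it too averages out across agents.

3. **Looking ahead.** Wang, Li and Giannakis [12] sum a Lyapunov function along a window of future iterates. Duchi et al. [13] pair each iterate with a later sample in their analysis of ergodic mirror descent.

   *Research gap:* Both treat a single agent, and both must track the iterates across the window.

**Key Question.** *Can the full theorem of [1] be obtained from a one-step computation, like the one for SGD with independent samples?*

**Contributions.**

- **A look-ahead identity.** We use a Lyapunov correction that is a finite sum of the samples themselves, with the iterate frozen. The bias then cancels by an algebraic identity, Eq. (7).
- **A short proof.** The remaining ingredients are a deterministic drift estimate and two facts about a single time-step: its conditional mean, and its variance at $\theta^\star$. No lemma of [1] is invoked.
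- **A stronger statement.** Table 1 compares the two results.

| | [1, Theorem 2] | Theorem 1 below |
|---|---|---|
| Largest local step-size | $\mu/(C'L^2H\bar\tau)$ | $\mu/(100L^2\max\{H,\bar\tau\})$ |
| Transient | $e^{-\mu\alpha T/4}$, for $T\ge2\bar\tau$ | $e^{-\mu\alpha T/2}$, for $T\ge0$ |
| Mixing factor in the noise term | $\bar\tau/(1-\rho)$ | $\bar\tau$ |
| Displacement over a mixing window | needed | not needed |
| Covariances across time | needed | not needed |

*Table 1: The two analyses, in the notation of Section 2.*

**More Related Work.** Our Lyapunov function is an elementary variant of the perturbed Lyapunov functions of [8]. It shares the forward-looking viewpoint of [12, 13], and we claim neither general idea as new. Following the average of the local iterates between communications is standard in local SGD [14] and federated SA [15]. Measuring the noise at the root is also standard [16] and is used in [1, Lemma 3]. Our drift estimate is a variant of [1, Lemma 1]. Related speedups under heterogeneity are known for linear SA [17] and for SARSA [18].

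## 2 Setting and Motivation

### 2.1 Setting

Agent $i$ observes a chain $o_{i,0},o_{i,1},\dots$ on a finite set $\mathcal S$, with transition matrix $P_i$ and stationary law $\mu_i$. Its noisy operator is $G_i:\mathbb R^d\times\mathcal S\to\mathbb R^d$, and $\bar G_i(\theta)=\mathbb E_{o\sim\mu_i}G_i(\theta,o)$. Norms are Euclidean.

Each agent generates its next observation from its own chain. That is, if $\mathcal F_k$ is generated by all agents' observations up to time $k$, then

$$\mathbb P(o_{i,k+1}=\cdot\mid\mathcal F_k)=P_i(o_{i,k},\cdot).\tag{1}$$

This is automatic when the chains are run independently. It is implicit in [1], where the proof of Lemma 6 applies the mixing bound conditionally on the history of all agents. Appendix C shows that it cannot be omitted. The initial laws are arbitrary.

**Working Assumptions.** These are the four assumptions of [1].

**Assumption 1 (Lipschitzness).** There are $L\ge1$ and $\sigma_i\ge1$ such that every $G_i(\cdot,o)$ is $L$-Lipschitz and $\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma_i)$.

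**Assumption 2 (One-point strong monotonicity).** For some $\mu\in(0,1]$ and all $\theta$, we have $\langle\theta-\theta^\star,\bar G(\theta)\rangle\le-\mu\|\theta-\theta^\star\|^2$.

**Assumption 3.** Every $P_i$ is irreducible and aperiodic.

**Assumption 4.** The observation processes of any two distinct agents are independent.

By Assumption 3 and the convergence theorem for finite chains [19, Theorem 4.9], there are $c_i\ge1$ and $\rho_i\in(0,1)$ with

$$d_{TV}\big(P_i^n(s,\cdot),\mu_i\big)\le c_i\rho_i^n\qquad(s\in\mathcal S,\ n\ge1).\tag{2}$$

**The Algorithm.** FedHSA starts from a fixed $\bar\theta^{(0)}$. In round $t$, each agent sets $\theta^{(t)}_{i,0}=\bar\theta^{(t)}$. For $0\le\ell<H$, it then computes

$$\theta^{(t)}_{i,\ell+1}=\theta^{(t)}_{i,\ell}+\eta\Big(G_i(\theta^{(t)}_{i,\ell},o_{i,tH+\ell})+\underbrace{\frac1M\sum_{j=1}^MG_j(\bar\theta^{(t)},o_{j,tH})-G_i(\bar\theta^{(t)},o_{i,tH})}_{\text{correction}}\Big).\tag{3}$$

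As in [1, Theorem 2], the global step-size is $\alpha_g=1$, so $\bar\theta^{(t+1)}=\frac1M\sum_i\theta^{(t)}_{i,H}$. We write

$$\alpha=H\eta,\qquad d_t=\mathbb E\|\bar\theta^{(t)}-\theta^\star\|^2,\qquad\sigma=\max\{\sigma_1,\dots,\sigma_M,\|\theta^\star\|\},$$

$$\rho=\max_i\rho_i,\qquad\bar\tau=\min\{n\ge0:\ c_i\rho_i^n\le\alpha^2\text{ for all }i\}.$$

### 2.2 Motivation for a New Analysis

The chains mix in time-steps, so we count time-steps rather than rounds. For $k=tH+\ell$ with $0\le\ell\le H$, define

$$x_k=\frac1M\sum_{i=1}^M\theta^{(t)}_{i,\ell}-\theta^\star,\qquad F_k(x)=\frac1M\sum_{i=1}^MG_i(\theta^\star+x,o_{i,k}).$$

The two definitions of $x_k$ at the boundary between rounds agree, and $x_{tH}=\bar\theta^{(t)}-\theta^\star$. Define $\Delta_k$ and $r_k$ by

$$\Delta_k=x_{k+1}-x_k=\eta\big(F_k(x_k)+r_k\big).\tag{4}$$

The remainder $r_k$ comes from disagreement between the agents, and Lemma 1 will show that it is of order $\alpha$. With $\phi_s(x)=\langle x,F_s(x)\rangle$, expanding the square gives

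$$\|x_{k+1}\|^2-\|x_k\|^2=2\eta\,\phi_k(x_k)+2\eta\langle x_k,r_k\rangle+\|\Delta_k\|^2.\tag{5}$$

We cannot apply Assumption 2 to $\mathbb E\phi_k(x_k)$, because $F_k$ is correlated with $x_k$. We could apply it, up to a small error, to $\mathbb E\phi_{k+\bar\tau}(x_k)$. The next section exchanges one for the other.

## 3 Proposed Technique: A Look-Ahead Lyapunov Function

**The Core Idea.** Define

$$\boxed{V_k=\|x_k\|^2+2\eta\sum_{s=k}^{k+\bar\tau-1}\phi_s(x_k).}\tag{6}$$

This quantity depends on future samples. That is harmless, since we will only use its expectation.

When $k$ increases by one, the index $s=k$ leaves the sum and cancels the first term on the right of (5). The index $s=k+\bar\tau$ enters. Hence, on every sample path,

$$V_{k+1}-V_k=2\eta\big\langle x_k,F_{k+\bar\tau}(x_k)+r_k\big\rangle+\|\Delta_k\|^2+2\eta\sum_{s=k+1}^{k+\bar\tau}\big(\phi_s(x_{k+1})-\phi_s(x_k)\big).\tag{7}$$

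The first term now uses a sample that has mixed. The other terms compare consecutive iterates, so they are of second order in $\eta$.

## 4 Main Results and Discussion

**Theorem 1 (Main Result).** *In the setting of Section 2.1, let Assumptions 1–4 hold, and let*

$$0<\eta\le\frac{\mu}{100L^2\max\{H,\bar\tau\}}.$$

*Then, for every $T\ge0$, FedHSA satisfies*

$$d_T\le21\,e^{-\mu\alpha T/2}(d_0+\sigma^2)+15000\left(\frac{\bar\tau\alpha L^2}{\mu MH}+\frac{\alpha^2L^4}{\mu^2}\right)\sigma^2.\tag{8}$$

We have not optimized the constants. Substituting a step-size into (8) gives the following.

**Corollary 1 (Linear Speedup).** *Let $\Lambda=\log(MHT)>0$ and $\eta=4\Lambda/(\mu HT)$. If $T\ge400(L^2/\mu^2)\Lambda\max\{1,\bar\tau/H\}$, then*

$$d_T=\mathcal O\left(\frac{d_0+\sigma^2}{(MHT)^2}+\frac{\bar\tau L^2\sigma^2\Lambda}{\mu^2MHT}+\frac{L^4\sigma^2\Lambda^2}{\mu^4T^2}\right).$$

**Discussion.**

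- *Recovering the original theorem.* Theorem 2 of [1] states that, for a universal $C'$, all $\eta\le\mu/(C'\bar\tau L^2H)$ and all $T\ge2\bar\tau$,
$$d_T\le e^{-\mu\alpha T/4}\,\mathcal O(d_0+\sigma^2)+\mathcal O\left(\frac{\bar\tau\alpha L^2}{\mu MH(1-\rho)}+\frac{\alpha^2L^4}{\mu^2}\right)\sigma^2.\tag{9}$$
Since $\max\{H,\bar\tau\}\le H\bar\tau$ and $1\le1/(1-\rho)$, Theorem 1 implies this with $C'=100$.

- *The source of the gain.* The proof in [1] pays for temporal correlation twice. Covariances within a round cost $1/(1-\rho)$, and looking back $\bar\tau$ rounds costs $\bar\tau$. Identity (7) pays once, for a window of $\bar\tau$ time-steps.

- *The role of the correction.* We use only that the corrections in (3) sum to zero over the agents and obey a growth bound. Theorem 1 therefore also holds with the corrections deleted. This is consistent with [1, Proposition 1]: the square of the $\mathcal O(\eta)$ bias found there fits inside the $\alpha^2$ term.

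## 5 Challenges and Proof Sketch

Each difficulty is handled by one lemma. The complete proof is in Appendices A and B.

- **Local steps.** Within a round, all agents stay in a small ball around $\bar\theta^{(t)}$. This bounds $r_k$ deterministically (Lemma 1).
- **Markovian data and speedup.** Given $\mathcal F_k$, the operator $F_{k+\bar\tau}$ is nearly unbiased. At the root, it is an average of $M$ pairwise independent vectors, so its variance is of order $1/M$ (Lemma 2).
- **No projection.** The inequality $\|F_s(x_k)\|\le\|F_s(0)\|+L\|x_k\|$ holds however $F_s$ and $x_k$ are correlated. It bounds the second-order terms of (7) by the averaged noise and the current error. The contraction absorbs the latter (Lemma 3).

## 6 Conclusion

The main theorem of [1] follows, in a sharper form, from one exact cancellation and three short estimates. The argument leaves two questions.

1. Can a weighted window in (6) remove the factor $\log(1/\alpha)$ contained in $\bar\tau$?
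2. Does the argument stay this short when the transition matrices depend on the iterate?

## Appendix A: Basic Results

The hypotheses of Theorem 1 are in force in Appendices A and B. Put

$$\epsilon=\frac{\eta\bar\tau L^2}{\mu},\qquad\beta=\frac{\alpha L^2}{\mu}.$$

The step-size condition says that $\epsilon,\beta\le1/100$. Since $\mu\le1\le L$, we have $\eta\bar\tau L\le\epsilon$ and $\alpha L\le\beta$. In particular $\alpha<1$, so $\bar\tau\ge1$. By Assumption 1, every $F_k$ is $L$-Lipschitz, and

$$\|G_i(\theta^\star+x,o)\|\le L(\|x\|+2\sigma).\tag{10}$$

**Lemma 1.** *For every $k\ge0$, we have $\|r_k\|\le9\mu\beta(\|x_k\|+2\sigma)$.*

*Proof.* Write $k=tH+\ell$ with $0\le\ell<H$, and let $D=\|x_{tH}\|+2\sigma$. While a local iterate is within distance $D$ of $\bar\theta^{(t)}$, Eq. (10) bounds the length of its step (3) by $\eta(2LD+LD+LD)$. By induction on $\ell$,

$$\|\theta^{(t)}_{i,\ell}-\bar\theta^{(t)}\|\le4\eta\ell LD\le4\alpha LD\le D/25.$$

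The average $\theta^\star+x_k$ of the local iterates obeys the same bound. Hence $\|x_k\|+2\sigma\ge24D/25$, and

$$\|\theta^{(t)}_{i,\ell}-(\theta^\star+x_k)\|\le8\alpha LD\le9\alpha L(\|x_k\|+2\sigma).$$

The corrections in (3) sum to zero over $i$, so

$$r_k=\frac1M\sum_{i=1}^M\Big(G_i(\theta^{(t)}_{i,\ell},o_{i,k})-G_i(\theta^\star+x_k,o_{i,k})\Big).$$

Lipschitzness and $\alpha L^2=\mu\beta$ give the claim. ∎

By (4), (10) and Lemma 1, we have $\|\Delta_k\|\le2\eta L(\|x_k\|+2\sigma)$. Therefore

$$\|x_k\|+2\sigma\le e^{2\eta Lk}(\|x_0\|+2\sigma).\tag{11}$$

This will cover the first $\bar\tau$ steps. It also shows that all expectations below are finite.

## Appendix B: Analysis under Markovian Sampling

For a random vector $Z$, write $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$. This norm satisfies the triangle and Cauchy–Schwarz inequalities. Set

$$a_k=\|x_k\|_{\rm rms},\qquad v_k=\mathbb EV_k,\qquad\nu=\frac{2\sigma}{\sqrt M}+20\beta\sigma,\qquad B=32\epsilon\nu^2+1600\beta^2\sigma^2.$$

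The next lemma is the only place where the law of the observations matters.

**Lemma 2.** *For every $k\ge0$:*

*(a)* $\ \mathbb E\langle x_k,F_{k+\bar\tau}(x_k)+r_k\rangle\le-\mu a_k^2+10\mu\beta\,a_k(a_k+2\sigma)$;

*(b)* $\ \|F_{k+\bar\tau}(0)\|_{\rm rms}\le L\nu$.

*Proof.* By (1) and (2), the law of $o_{i,k+\bar\tau}$ given $\mathcal F_k$ is within $\alpha^2$ of $\mu_i$ in total variation. By (10), every bounded $\mathcal F_k$-measurable $x$ therefore satisfies

$$\big\|\mathbb E[F_{k+\bar\tau}(x)\mid\mathcal F_k]-\bar G(\theta^\star+x)\big\|\le2\alpha^2L(\|x\|+2\sigma)\le\mu\beta(\|x\|+2\sigma).\tag{12}$$

For (a), take $x=x_k$. Assumption 2 gives $\langle x_k,\bar G(\theta^\star+x_k)\rangle\le-\mu\|x_k\|^2$. The error in (12) and the remainder $r_k$ together add at most $10\mu\beta\|x_k\|(\|x_k\|+2\sigma)$. Take expectations and use $\mathbb E\|x_k\|\le a_k$.

For (b), take $x=0$. Since $\bar G(\theta^\star)=0$, the mean of $F_{k+\bar\tau}(0)$ has norm at most $2\mu\beta\sigma$. The vector $F_{k+\bar\tau}(0)$ is an average of $M$ pairwise independent vectors of norm at most $2L\sigma$, so its variance is at most $4L^2\sigma^2/M$. Its rms norm is thus at most $2\mu\beta\sigma+2L\sigma/\sqrt M\le L\nu$. ∎

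We now show that $v_k$ is comparable to the mean-square error and decreases while that error exceeds $B$.

**Lemma 3.** *For every $k\ge\bar\tau$:*

*(a)* $\ |v_k-a_k^2|\le\frac12a_k^2+B$;

*(b)* $\ v_{k+1}\le v_k-\eta\mu(a_k^2-B)$.

*Proof.* Let $R=a_k+\nu$, so that $R^2\le2a_k^2+2\nu^2$. For all $s\ge k$, Lipschitzness and Lemma 2(b) give

$$\|F_s(x_k)\|_{\rm rms}\le La_k+\|F_s(0)\|_{\rm rms}\le LR.\tag{13}$$

By (6) and Cauchy–Schwarz,

$$|v_k-a_k^2|\le2\eta\bar\tau La_kR\le2\epsilon R^2\le4\epsilon a_k^2+4\epsilon\nu^2,$$

which proves (a).

For (b), Lemma 1 gives $\|r_k\|_{\rm rms}\le9\mu\beta a_k+18\mu\beta\sigma\le LR$. Together with (4) and (13), this yields

$$\|\Delta_k\|_{\rm rms}\le2\eta LR,\qquad a_{k+1}\le a_k+2\eta LR\le2R.$$

Each summand in (7) can be written as

$$\phi_s(x_{k+1})-\phi_s(x_k)=\langle\Delta_k,F_s(x_k)\rangle+\langle x_{k+1},F_s(x_{k+1})-F_s(x_k)\rangle.$$

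Its expectation is at most $\|\Delta_k\|_{\rm rms}(LR+La_{k+1})\le6\eta L^2R^2$. The last two terms of (7) therefore have total expectation at most

$$4\eta^2L^2R^2+12\eta^2\bar\tau L^2R^2\le16\eta\mu\epsilon R^2.$$

Applying Lemma 2(a) to the first term of (7), we obtain

$$\frac{v_{k+1}-v_k}{\eta\mu}\le-(2-20\beta-32\epsilon)a_k^2+40\beta\sigma a_k+32\epsilon\nu^2.$$

Now $40\beta\sigma a_k\le\frac14a_k^2+1600\beta^2\sigma^2$ and $20\beta+32\epsilon+\frac14<1$. So the right side is at most $-a_k^2+B$. ∎

**Proof of Theorem 1.** Let $k\ge\bar\tau$. Lemma 3(a) gives $v_k\le2a_k^2+B$, that is, $a_k^2-B\ge\frac12(v_k-3B)$. Lemma 3(b) then gives

$$v_{k+1}-3B\le\Big(1-\frac{\eta\mu}2\Big)(v_k-3B).$$

Iterate this, starting from $v_{\bar\tau}-3B\le2a_{\bar\tau}^2$. Since Lemma 3(a) also gives $a_k^2\le2(v_k+B)$, we get

$$a_k^2\le4e^{-\eta\mu(k-\bar\tau)/2}a_{\bar\tau}^2+8B\qquad(k\ge\bar\tau).$$

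For $k\le\bar\tau$, Eq. (11) gives $a_k^2\le e^{4\epsilon}(a_0+2\sigma)^2\le5e^{4\epsilon}(d_0+\sigma^2)$. Combining the two ranges, every $k\ge0$ satisfies

$$a_k^2\le20e^{4\epsilon}e^{-\eta\mu(k-\bar\tau)/2}(d_0+\sigma^2)+8B\le21e^{-\eta\mu k/2}(d_0+\sigma^2)+8B,$$

where we used $\eta\mu\bar\tau\le\epsilon\le1/100$.

Finally, $\nu^2\le8\sigma^2/M+800\beta^2\sigma^2$, so

$$8B\le8\Big(\frac{256\,\epsilon}M+1856\beta^2\Big)\sigma^2\le15000\Big(\frac\epsilon M+\beta^2\Big)\sigma^2.$$

Take $k=HT$. Then $a_k^2=d_T$ and $\eta k=\alpha T$, and substituting the definitions of $\epsilon$ and $\beta$ gives (8). ∎

## Appendix C: On the Sampling Model

This appendix is not used in the proof. It shows that (1) must be read as part of the model in [1]. If the processes are only separately Markov and pairwise independent, two agents can jointly reveal a third agent's future. Then (9) fails for every choice of universal constants.

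**Observations.** Take $M=3$ and $H=1$, fix $T\ge1$, and let $\mathcal S=(\mathbb Z/12T\mathbb Z)^T$. Write $o(0),\dots,o(T-1)$ for the coordinates of $o\in\mathcal S$. Agents 2 and 3 observe independent i.i.d. uniform sequences, whose first terms we call $a$ and $b$. All coordinates of agent 1's observations are fresh uniform variables, except that $o_{1,k}(0)=(a+b)(k)$ for $k<T$.

Each process is i.i.d. uniform, and the three are pairwise independent. We may take $c_i=1$ and $\rho_i=\eta^2$ for any $\eta\in(0,1)$, so $\bar\tau=1$.

**Operators.** Write $\theta=(z,w)$ with $z\in\mathbb R$ and $w\in\mathbb R^{\mathcal S}\times\mathbb R^{\mathcal S}$. Let $e_p$ be the standard basis vectors of $\mathbb R^{\mathcal S}$, and put $u_{pq}=(e_p,e_q)/\sqrt2$. Set $G_i(\theta,o)=-\theta+(0,g_i)$, where

$$g_1=60\sum_{(p,q)}\big(\langle w,u_{pq}\rangle-0.9\|w\|\big)_+u_{pq},\quad g_2=(z-1+\eta)_+(e_o,0),\quad g_3=(z-1+\eta)_+(0,e_o).$$

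The sum runs over the pairs for which $o(0)$ is one of the coordinates of $p+q$.

Distinct vectors $u_{pq}$ have inner product at most $1/2$, so at any $w$ at most one of the coefficients is nonzero. Hence Assumption 1 holds with $L=230$ and $\sigma_i=1$, and $\theta^\star=0$. For uniform $o$, a given pair enters the sum with probability at most $1/12$, and $\|\mathbb Ee_o\|=|\mathcal S|^{-1/2}$. The mean of each $g_i$ thus has norm at most $\|\theta\|/2$, so Assumption 2 holds with $\mu=1/2$.

**Trajectory.** Start at $(z,w)=(1,0)$. Then $z_k=(1-\eta)^k$, so $g_2$ and $g_3$ act only at time $0$, giving $w_1=(\sqrt2\,\eta^2/3)u_{ab}$. For $1\le k<T$, the pair $(a,b)$ is always in the sum. Thus $g_1=6w_k$ and $w_{k+1}=(1+\eta)w_k$, so

$$d_T\ge\tfrac29\,\eta^4(1+\eta)^{2T-2}.$$

For any fixed admissible $\eta$, this is unbounded in $T$. The right side of (9) stays bounded, since $L,\mu,\sigma,\rho,\bar\tau$ and $d_0$ do not depend on $T$.
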